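# LOCAL QUASILIKELIHOOD REGRESSION WITH MISSING COVARIATES WHEN THE SELECTION PROBABILITY HAS ZEROS

Claude

*Autonomous unpublished manuscript*

> Wang, Wang, Gutierrez and Carroll studied inverse probability weighting for nonparametric quasilikelihood regression with a covariate missing at random. Their theory requires a positive selection probability. We determine how far this requirement can be relaxed. For a continuous response with a dominated density and a Hölder mean function, we find the pointwise minimax rate for every known selection probability. The variance function, which brings no first-order gain in the earlier theory, can be worth a power of the sample size. If the selection probability is small only near finitely many zeros of power type, the full-data rate survives exactly when all the zeros have order less than 1, with at most one exception. The exception must have order less than 3 and avoid an explicit critical set. Under mild further conditions, the minimax rate is also attained when the selection probability is unknown but piecewise monotone. For known selection probabilities with power-type zeros, and under a nondegeneracy condition, we generalize to higher moments and to unknown dispersion.

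*Key words and phrases.* Local polynomial regression, minimax rate, missing at random, positivity, quadratic estimating functions, variance function.

## 1. Introduction

Suppose that a response $Y$ is recorded for every subject, while a covariate $X$ is recorded with probability $\pi(Y)$. Wang, Wang, Gutierrez and Carroll (1998) estimated $\mu(x)=E(Y\mid X=x)$ in the quasilikelihood model $\operatorname{var}(Y\mid X)=V\{\mu(X)\}$, with $V$ known. They attached the weights $1/\pi(Y)$ to the smoother of Fan, Heckman and Wand (1995). Their estimator converges at the full-data rate $n^{-2/5}$, with asymptotic variance proportional to

$$\mathscr L(x)=E\big[\{Y-\mu(x)\}^2/\pi(Y)\mid X=x\big].$$

They assumed that $\pi>0$, with a moment condition that makes $\mathscr L$ finite, and that $\inf\pi>0$ when the weights are estimated. Later work on the method keeps such a bound [Cai, Gu, Wang and Wang (2021)].

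These assumptions can fail when subjects are selected according to size. For example, let $Y$ be a proportion whose conditional density is bounded away from zero, and let $\pi(y)=y^2$. Then $\mathscr L(x)=\infty$. However, if $V(\mu)=\phi\mu(1-\mu)$ and $\delta$ indicates that $X$ is recorded, then

$$\frac{E(\delta\mid X)}{E(\delta/Y\mid X)}=\frac{E(Y^2\mid X)}{E(Y\mid X)}=\phi+(1-\phi)\mu(X),$$

and $\delta/Y$ has finite variance. Thus the variance function can take the place of positivity. We ask exactly how far it can do so.

Ratios of moments are an old device for truncated counts [Rider (1953)]. Quadratic estimating functions [Crowder (1987); Godambe and Thompson (1989)] and surplus moment conditions [Chen, Hong and Tarozzi (2008)] are known to reduce variances in regular problems. Small selection probabilities are known to produce slow rates and nonnormal limits [Khan and Tamer (2010); Ma and Wang (2020)].

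The closest minimax results are those of Ma, Zhu, Jiao and Wainwright (2022) and Mou, Ding, Wainwright and Bartlett (2023). They dispense with positivity for linear functionals on convex classes, where rates follow a modulus of continuity [Donoho and Liu (1991)]. Our benchmark without a variance restriction is a localized form of that theory. The quasilikelihood model is in general not convex, and to our knowledge its rates without positivity have not been determined.

Section 2 specifies the models. Throughout, the response is continuous with a density dominated by a fixed envelope, and $\mu$ has Hölder smoothness $s$ and values in a compact interval. Section 3 gives the method and the main theorem, and Section 4 evaluates the rates. The findings are as follows.

1. For every known $\pi$, the minimax rate is determined by an extremal problem for quadratic polynomials. The constants do not depend on $\pi$ (Theorem 1).
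2. Estimated weights attain the same rate for piecewise monotone $\pi$, with no knowledge of its zeros. This requires the response density to be comparable to the envelope, and the optimal bandwidth to be at most $(\log n)^{-4}$ (Theorem 2).
3. Among zeros of power type and order at least 1, the variance function fully compensates for just one, which must be noncritical and of order less than 3 (Corollary 1). In the example above with $s=2$, it improves the best possible rate from $n^{-2/7}$ to $n^{-2/5}$.

Section 5 treats higher moments and unknown dispersion. The proofs are in the Appendix.

## 2. The models

### 2.1. Full data models

Fix $s>0$, $L\ge4$, a point $x\in(0,1)$, a compact interval $J$ of positive length and a probability density $\nu$ on the real line. Put $\ell=\lceil s\rceil-1$ and $d\nu=\nu(y)\,dy$.

Let $\mathscr P_1$ consist of the densities $f$ of $(X,Y)$ on $[0,1]\times\mathbb R$ for which $\mu$ takes values in $J$ and

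$$f(t,y)\le L\nu(y),\qquad f_X(t)\ge 1/L,\qquad |\mu^{(\ell)}(t)-\mu^{(\ell)}(t')|\le L|t-t'|^{s-\ell}.$$

The quasilikelihood model $\mathscr P_2$ consists of those $f\in\mathscr P_1$ with $\operatorname{var}(Y\mid X)=V\{\mu(X)\}$.

**Conditions.**

(C1) The density $\nu$ has a finite second moment, and $(1+y^2)\nu(y)$ is bounded.

(C2) The function $V$ is positive and twice continuously differentiable on $J$.

(C3) For each $m\in J$, some density $b_m\nu$ with $4/L\le b_m\le L/4$ has mean $m$ and variance $V(m)$.

Condition (C3) is used only for lower bounds. If $\nu$ is uniform on $[0,1]$, it holds for large $L$ whenever $0<V(m)<m(1-m)$ on $J$.

Let $M_0(m)=1$, $M_1(m)=m$ and $M_2(m)=m^2+V(m)$. For a polynomial $\psi(y)=\sum a_ky^k$, write $\|\psi\|=\max|a_k|$ and $M_\psi=\sum a_kM_k$. If $\psi$ has degree at most $r$, then in $\mathscr P_r$

$$E\{\psi(Y)\mid X\}=M_\psi\{\mu(X)\}.$$

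### 2.2. Missing data models

We observe $n$ independent copies of $(Y,\delta,\delta X)$, where $\operatorname{pr}(\delta=1\mid X,Y)=\pi(Y)$. Here $\pi$ is any measurable function with values in $[0,1]$.

Rates are understood in probability, as in Stone (1980). A sequence $R_n$ is a *lower rate* for a model if, for some $c>0$ and all large $n$,

$$\inf_{\widehat\mu}\sup_f\ \operatorname{pr}\{|\widehat\mu-\mu(x)|\ge cR_n\}\ge1/4 .$$

The infimum is over all estimators, including those that use the incomplete cases. A lower rate is the *minimax rate* if some estimator has error $O_p(R_n)$ uniformly over the model.

## 3. Methodology

### 3.1. The cost of weighting

For $N>0$, let $\mathscr G_N=\{g: |g|\le1,\ N\int\pi g^2\,d\nu\le1\}$ and

$$D_N(F)=\sup_{g\in\mathscr G_N}\int Fg\,d\nu .\tag{1}$$

The set $\mathscr G_N$ describes the changes in a response density that the complete cases among $N$ subjects cannot reliably detect. The norm $D_N$ is a continuous form of the quantity that governs the risk in Ma, Zhu, Jiao and Wainwright (2022). It increases with $|F|$, and rescaling $g$ gives

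$$(N/N')^{1/2}D_N\le D_{N'}\le D_N\qquad(N'\ge N).\tag{2}$$

The normalized estimating functions at the level $m$ are

$$\Psi_r(m)=\{\psi:\deg\psi\le r,\ M_\psi(m)=0,\ M'_\psi(m)=1\}.$$

The only member of $\Psi_1(m)$ is $y-m$. The members of $\Psi_2(m)$ are $y-m-aq_m(y)$, $a\in\mathbb R$, where

$$q_m(y)=(y-m)^2-V(m)-V'(m)(y-m).\tag{3}$$

Define

$$\omega_1(N)=\sup_{m\in J}D_N(y-m),\qquad \omega_2(N)=\sup_{m\in J}\ \min_{a\in\mathbb R}D_N(y-m-aq_m).\tag{4}$$

For the model $\mathscr P_r$, let $h_n$ be the largest $h\in(0,1]$ with $h^s\le\omega_r(nh)$. By (2), $\omega_r$ is continuous and nonincreasing. Hence $h_n^s=\omega_r(nh_n)$ unless $h_n=1$.

### 3.2. The weighted method

Split the sample into a fixed number of groups of size $n'\asymp n$. For $h\in(0,1]$, put $u_i=(X_i-x)/h$ and $U=\{u\in[-1,1]:x+hu\in[0,1]\}$. With $w=1/\pi$ and the sum taken over one group, define

$$\widehat S(F)=\frac1{n'h}\sum_i\delta_iw(Y_i)F(u_i,Y_i)1(|u_i|\le1),\qquad S(F)=\int_U\!\int F(u,y)f(x+hu,y)\,dy\,du .$$

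Let $\mathbf u=(1,u,\dots,u^\ell)^t$ and $\Sigma=S(\mathbf u\mathbf u^t)$. Since $U$ has length at least 1, the eigenvalues of $\Sigma$ are at least some $c_0=c_0(s,L)>0$. Let $\widehat\Sigma$ be $\widehat S(\mathbf u\mathbf u^t)$ with any eigenvalue below $c_0$ raised to $c_0$.

A *step* starts from a polynomial $p$ of degree at most $\ell$ and a measurable family $\psi_m\in\Psi_r(m)$. Let $\bar p(u)$ be the point of $J$ nearest to $p(u)$. Using a fresh group, the step returns

$$p^+(u)=p(u)+\mathbf u^t\widehat\Sigma^{-1}\widehat S(F),\qquad F(u,y)=\mathbf u\{\psi_{\bar p(u)}(y)+\bar p(u)-p(u)\}.\tag{5}$$

The first step starts from a constant in $J$ and uses $\psi_m=y-m$. For $\ell=1$, and apart from the eigenvalue adjustment, this is the estimator of Wang et al. (1998) with the least squares criterion and a uniform kernel.

The second step uses $\psi_m=y-m-a(m)q_m$, where $a(m)$ is the smallest minimizer in (4) at $N=nh$. The estimate of $\mu(x)$ is the value of the last polynomial at $u=0$.

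### 3.3. Main theorem

**THEOREM 1.** *Assume* (C1)–(C3), *let $r=1$ or $2$, and let $\pi$ be any known selection probability. Then $h_n^s$ is the minimax rate for $\mathscr P_r$, and it is attained by $r$ steps with bandwidth $h_n$. Moreover,*

$$c\,\omega_1(N)^2\le\omega_2(N)\le\omega_1(N).\tag{6}$$

*All bounds are uniform in $\pi$, which may therefore depend on $n$. The lower bound remains valid under the added restriction $f\ge\nu/L$.*

By (6), the variance function can at best square the stochastic error. The inequality behind (6) also absorbs every term caused by the curvature of the model. This is why the linearized problem (4) gives the exact rate.

### 3.4. Estimated selection probabilities

Now let $\pi$ be unknown, and put $\lambda=\lceil\log^2n\rceil$. Using one group, partition the line into intervals $C_j$, each containing between $\lambda$ and $2\lambda$ responses of complete cases. If this is impossible, return any estimate.

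Set $\widetilde\pi=\lambda/(n\int_{C_j}d\nu)$ on $C_j$. Compute the bandwidth and the functions $\psi_m$ with $\widetilde\pi$ in place of $\pi$. For each step, take a further fresh group and use the weights

$$w(y)=\frac{n_j+1}{d_j+1},\qquad y\in C_j,\tag{7}$$

where $n_j$ subjects in that group have responses in $C_j$ and $d_j$ of them are complete.

**THEOREM 2.** *Assume* (C1)–(C3), *let $r=1$ or $2$, and restrict $\mathscr P_r$ by $f_Y\ge\nu/L$. Fix $\Gamma>0$. The estimator just described attains the minimax rate $h_n^s$ uniformly over all $\pi$ such that $h_n\le(\log n)^{-4}$ and the total variation of $\log(\pi+1/n)$ is at most $\Gamma\log n$.*

The variation condition holds for every $\pi$ with a bounded number of monotone pieces. Jumps and zeros are allowed. For the difficulties caused by a completely unrestricted unknown $\pi$, see Robins and Ritov (1997).

## 4. Zeros of power type

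We now evaluate the rates under the following condition.

(C4) The density $\nu$ is positive and continuous on a closed interval $I$, possibly unbounded, vanishes outside $I$ and has $2r$ finite moments. For distinct $y_1,\dots,y_K\in I$ and orders $\gamma_j>0$, with $K\ge1$,

$$\pi(y)\asymp\prod_{j=1}^K\min(1,|y-y_j|)^{\gamma_j}\qquad(y\in I).$$

List all the quotients $(\gamma_j+1)/i$, for $j\le K$ and $i=1,2,\dots$, as $\kappa_1\ge\kappa_2\ge\cdots$. Keep repetitions and break ties arbitrarily. Let $z_l$ be the zero to which $\kappa_l$ belongs, so that $z_1$ is a zero of highest order. Define

$$R_n(\kappa)=\begin{cases}n^{-s/(2s+1)},&\kappa<2,\\ (\log n/n)^{s/(2s+1)},&\kappa=2,\\ n^{-s/(\kappa s+1)},&\kappa>2.\end{cases}$$

Call a point $y$ *critical* if $q_m(y)=0$ for some $m\in J$. To interpret this, add a small mass $\varepsilon$ at $y$ to a law with mean $m$ and variance $V(m)$. The new law violates the variance restriction by $\varepsilon q_m(y)+O(\varepsilon^2)$. Mass at a critical point therefore goes unnoticed to first order.

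**COROLLARY 1.** *Assume* (C1)–(C4), *with $\pi$ known. The minimax rate for $\mathscr P_1$ is $R_n(\kappa_1)$. The minimax rate for $\mathscr P_2$ is $R_n(\kappa_2)$ if $z_1$ is not critical, and $R_n(\kappa_1)$ if it is.*

*In particular, $n^{-s/(2s+1)}$ is attainable in $\mathscr P_2$ if and only if one of the following holds:*

(i) *every zero has order less than* 1;

(ii) *exactly one zero has order at least* 1, *and it is noncritical and has order less than* 3.

Table 1 gives examples.

**Table 1.** *Minimax rates for $s=2$ when $z_1$ is not critical*

| Orders of the zeros | Variance unrestricted | Variance function known |
|---|---|---|
| 1 | $(\log n/n)^{2/5}$ | $n^{-2/5}$ |
| 2 | $n^{-2/7}$ | $n^{-2/5}$ |
| 3 | $n^{-2/9}$ | $(\log n/n)^{2/5}$ |
| 5 | $n^{-2/13}$ | $n^{-2/7}$ |
| 2 and 2 | $n^{-2/7}$ | $n^{-2/7}$ |
| 3 and 2 | $n^{-2/9}$ | $n^{-2/7}$ |

For $V(m)=\phi m(1-m)$ with $\phi<1$, we have $q_m(0)=(1-\phi)m^2$. For $V(m)=\phi m^2$, we have $q_m(0)=(1+\phi)m^2$. In both cases the origin is not critical. For a constant variance $\sigma^2$, the critical points are those of $J-\sigma$ and $J+\sigma$.

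Theorem 1 also covers designs that omit a range of responses. Let $\nu$ be as in (C4). Suppose that $\pi=0$ on a subinterval of $I$ of length $t\le1$ containing a fixed noncritical point, and that $\pi\ge c$ elsewhere. For $N\ge1$, $D_N(\psi)$ is then of the order of $N^{-1/2}\|\psi\|$ plus the integral of $|\psi|$ over the gap. Using (6), the rates for $\mathscr P_1$ and $\mathscr P_2$ are $t+n^{-s/(2s+1)}$ and $t^2+n^{-s/(2s+1)}$. For $s=2$, the longest harmless gap grows from order $n^{-2/5}$ to order $n^{-1/5}$.

## 5. Generalizations

### 5.1. Higher moments

Between quasilikelihood and a full generalized linear model lie the models that specify $r$ moments. Let $\mathscr P_r$ consist of the $f\in\mathscr P_1$ with $E(Y^k\mid X)=M_k\{\mu(X)\}$ for $k\le r$. The $M_k$ are known and twice continuously differentiable on $J$, and the densities in (C3) are now required to have these moments. Put

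$$A_l(y)=\prod_{k\le l}(y-z_k),\qquad W=M_{A_{r-1}}M'_{A_r}-M'_{A_{r-1}}M_{A_r}.$$

**THEOREM 3.** *Let $r\ge2$ and assume* (C1)–(C4), *with $\pi$ known.*

(a) *If $W$ has no zero in $J$, the minimax rate for $\mathscr P_r$ is $R_n(\kappa_r)$. It equals the full-data rate if and only if*

$$\sum_{j=1}^K\Big\lfloor\frac{\gamma_j+1}2\Big\rfloor\le r-1 .$$

(b) *If $W(m)=0$ and $M_{A_r}(m)\ne0$ for some $m\in J$, then $R_n(\kappa_{r-1})$ is a lower rate for $\mathscr P_r$.*

In case (a), the $r-1$ moment restrictions are allotted to the zeros as seats are allotted to parties by D'Hondt's rule, with $\gamma_j+1$ votes for the $j$th zero. The largest quotient left without a seat sets the rate.

If the $M_k$ are the moments of a natural exponential family of densities on $I$, then

$$V(m)W(m)=E_m(A_{r-1})E_m(Y^2A_{r-1})-\{E_m(YA_{r-1})\}^2 .$$

By the Cauchy–Schwarz inequality, (a) applies whenever $A_{r-1}$ does not change sign on $I$. For example, a single zero of order $\gamma$ at an endpoint of $I$ is harmless exactly when $\gamma<2r-1$.

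### 5.2. Unknown dispersion

Suppose now that $\operatorname{var}(Y\mid X)=\phi V\{\mu(X)\}$, where $\phi$ is known only to lie in a compact interval $\Phi\subset(0,\infty)$. Let $q_{m,\phi}$ be (3) with $\phi V$ in place of $V$.

**THEOREM 4.** *Assume* (C1), (C2) *and* (C4) *with $r=2$, and* (C3) *for $\phi V$ with some $\phi\in\Phi$. Let $\pi$ be known. If $q_{m,\phi}(z_1)\ne0$ on $J\times\Phi$, the minimax rate is still $R_n(\kappa_2)$.*

The proof recovers $\phi$ from the fact that $f$ integrates to 1.

Our results concern rates at a point for known $s$, and not sharp constants. They do not cover lattice responses. For $r\ge3$, we have not determined the rate when $W$ has a zero in $J$.

## APPENDIX: TECHNICAL PROOFS

### A. Proof of Theorem 1

In this part, the constants $c,C$ and the $O_p$ bounds do not depend on $f$, $\pi$, $h$ or $n$. Write $N=nh$ and $\omega_r=\omega_r(N)$.

We have $D_N(1)\le1$. Using the two endpoints of $J$ in (4) gives $D_N(1+|y|)\asymp\omega_1\le C$. Also, $M_\psi$ and its first two derivatives are bounded by $C\|\psi\|$. In particular, $\|\psi\|\ge c$ on $\Psi_r(m)$.

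We state four lemmas and prove them after the theorem. Lemmas 3 and 4 also hold for the models of Section 5.1.

**LEMMA 1.** *Let $\bar F\ge0$ be $\nu$-integrable, with $k=D_N(\bar F)>0$, and let $T=\{y:\bar F\ge kN\pi\}$. Then*

$$\int_T\bar F\,d\nu\le k,\qquad \int_{T^c}\frac{\bar F^2}{\pi}\,d\nu\le Nk^2.\tag{8}$$

*If $|F(u,y)|\le\bar F(y)$ and $w=1/\pi$, then $\widehat S(F)-S(F)=O_p(k)$ and $E\{\widehat S(F1_{T^c})-S(F)\}^2\le Ck^2$.*

**LEMMA 2.** *If $\deg\psi\le2$ and $M_\psi(m)=0$ for some $m\in J$, then $D_N(\psi)\ge c\|\psi\|\omega_1^2$.*

**LEMMA 3.** *In the step* (5), *let $e=\sup_U|p(u)-\mu(x+hu)|$, and define $e^+$ likewise. Put $\bar\omega=\sup_mD_N(\psi_m)$ and $\Lambda=\sup_{m,m'\in J}|M''_{\psi_m}(m')|$. Conditionally on the earlier groups,*

$$e^+=O_p(h^s+\bar\omega+\omega_1e+\Lambda e^2).$$

**LEMMA 4.** *There is an $\varepsilon_0>0$ with the following property. Let $m\in J$, $0<h\le1$ and $0<\Delta\le\varepsilon_0h^s$. Suppose that*

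$$|M_\psi(m)|\le\varepsilon_0D_N(\psi)\tag{9}$$

*whenever $\deg\psi\le r$ and $M_\psi(m')=0$ for some $m'\in J$ with $|m'-m|\le\Delta$. Then, for every estimator, there is an $f\in\mathscr P_r$ with $f\ge\nu/L$ under which the error is at least $\Delta/2$ with probability at least $1/4$.*

**Proof of the upper bound.** Lemma 2 and the choice $a=0$ give (6). Take $h=h_n$, so that $h^s\asymp\omega_r$.

In the first step, $\Lambda=0$, $\bar\omega=\omega_1$ and $e\le C$. Lemma 3 gives an error $e_1=O_p(\omega_1)$, which settles $r=1$.

In the second step,

$$\bar\omega\asymp h^s\le C\omega_1.\tag{10}$$

Lemma 2 gives $\omega_1^2\le C\bar\omega$ and $\Lambda\le C\bar\omega/\omega_1^2$. Hence

$$e_2=O_p(h^s+\bar\omega+\omega_1^2+\Lambda\omega_1^2)=O_p(h^s).\qquad\square$$

**Proof of the lower bound.** Take $h=h_n$, and choose $m$ such that $D_N\ge h^s/2$ on $\Psi_r(m)$. Let $\Delta=\eta h^s$, and let $\psi$ and $m'$ be as in Lemma 4.

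If $M'_\psi(m)\ne0$, then $\{\psi-M_\psi(m)\}/M'_\psi(m)$ belongs to $\Psi_r(m)$. So in every case,

$$\tfrac12h^s|M'_\psi(m)|\le D_N\{\psi-M_\psi(m)\}\le D_N(\psi)+|M_\psi(m)|.$$

Since $M_\psi(m')=0$, Taylor's theorem gives

$$|M_\psi(m)|\le\Delta|M'_\psi(m)|+C\Delta^2\|\psi\|.\tag{11}$$

The last term is absent if $r=1$. If $r=2$, Lemma 2 and $h^s\le\omega_1$ bound it by $C\eta^2D_N(\psi)$. Therefore

$$(1-2\eta)|M_\psi(m)|\le(2\eta+C\eta^2)D_N(\psi).$$

For a small constant $\eta$ this implies (9), and Lemma 4 applies. $\square$

**Proof of Lemma 1.** Let $g=1$ on $T$ and $g=\bar F/(kN\pi)$ on $T^c$, and put $k'=\int\bar Fg\,d\nu$. Then $0\le g\le1$ and $N\int\pi g^2d\nu\le k'/k$.

If $k'>k$, then $(k/k')^{1/2}g\in\mathscr G_N$. This gives $k\ge(kk')^{1/2}>k$, a contradiction. Hence $k'\le k$, which implies (8).

By (8), $E|\widehat S(F1_T)|+|S(F1_T)|\le Ck$. On $T^c$ we have $\pi>0$, so $\widehat S(F1_{T^c})$ is unbiased for $S(F1_{T^c})$. Its variance is at most $CN^{-1}\int_{T^c}\bar F^2\pi^{-1}d\nu\le Ck^2$. $\square$

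**Proof of Lemma 2.** Write $v=y-m$ and $V=V(m)$. The polynomial $\psi$ is a linear combination of $v^2-V$ and $v$. It is therefore a multiple of

$$\alpha(v^2-V)+(V-\alpha^2)v=(v-\alpha)(\alpha v+V)$$

for some $|\alpha|\le V^{1/2}$. This product has norm between $c$ and $C$, so we may take $\psi$ equal to it.

For small $\tau>0$, consider a point of $Z=\{y:|\psi(y)|\le\tau(1+|y|)\}$. There are two cases.

- If $|v-\alpha|\le V^{1/2}/2$, then $y$ is bounded and $\alpha v+V\ge V/2$. Hence $|v-\alpha|\le C\tau$.
- Otherwise $|v-\alpha|\ge c(1+|y|)$, so $|\alpha v+V|\le C\tau$. Then $\alpha\ne0$, and $|v|$ lies between $(1-C\tau)V/|\alpha|$ and $(1+C\tau)V/|\alpha|$.

It follows that $\int_Z(1+|y|)^{-1}dy\le C\tau$. By (C1), $\int_Z(1+|y|)\,d\nu\le C_1\tau$. After enlarging $C_1$, this holds for every $\tau>0$.

For any nonnegative $g\in\mathscr G_N$, we obtain

$$D_N(\psi)\ge\int_{Z^c}|\psi|g\,d\nu\ge\tau\Big\{\int(1+|y|)g\,d\nu-C_1\tau\Big\}.$$

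Maximize over $g$ and take $\tau=D_N(1+|y|)/(2C_1)$. $\square$

**Proof of Lemma 3.** By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Let $\xi_0,\dots,\xi_r$ be such a basis for the polynomials of degree at most $r$ under $D_N$.

Each component of $F$ is bounded by $\bar\omega\sum_j|\xi_j(y)|+e$, because $|\bar p-p|\le e$ on $U$. Lemma 1 gives

$$\widehat S(F)-S(F)=O_p(\bar\omega+\omega_1e),\qquad\widehat\Sigma-\Sigma=O_p(\omega_1).$$

For the second bound, note that the eigenvalue adjustment is a Euclidean projection onto a convex set containing $\Sigma$.

Let $p_0$ be the Taylor polynomial of $\mu(x+hu)$ of degree $\ell$. Write $p_0-p=\mathbf u^t\beta$, where $|\beta|\le C(e+h^s)$. Since $|\bar p-\mu|\le e$, we have on $U$

$$M_{\psi_{\bar p}}(\mu)+\bar p-p=\mu-p+O(\Lambda e^2)=\mathbf u^t\beta+O(h^s+\Lambda e^2).\tag{12}$$

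Thus $S(F)=\Sigma\beta+O(h^s+\Lambda e^2)$. The lemma follows from $\|\widehat\Sigma^{-1}\|\le1/c_0$ and the identity

$$p^+-p_0=\mathbf u^t\widehat\Sigma^{-1}\{\widehat S(F)-\widehat\Sigma\beta\}.\qquad\square$$

**Proof of Lemma 4.** Fix $m'\in J$ with $|m'-m|\le\Delta$, and let $H=\{\psi:\deg\psi\le r,\ M_\psi(m')=0\}$.

The set $\mathscr G_N$ is convex and weak-star compact. Hence the functionals $\psi\mapsto\int\psi g\,d\nu$, for $g\in\varepsilon_0\mathscr G_N$, form a compact convex subset of the dual of $H$. Its support function is $\varepsilon_0D_N$. By (9) and the separation theorem, it contains $\psi\mapsto-M_\psi(m)$. Thus some $g_{m'}\in\varepsilon_0\mathscr G_N$ satisfies

$$\int\{y^k-M_k(m')\}(b_m+g_{m'})\,d\nu=0,\qquad k=1,\dots,r.\tag{13}$$

The solution sets are compact and have a closed graph in $m'$. We may therefore choose $g_{m'}$ measurably, with $g_m=0$.

Let $\varphi$ be a smooth function supported on $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Put $h'=h\min(x,1-x)/4$ and

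$$\mu_1(t)=m\pm\Delta\varphi\{(t-x)/h'\},\qquad\mu_0(t)=\mu_1(t-2h').$$

Choose the sign so that the values stay in $J$. Let $f_j(t,y)$ be proportional to $\{b_m(y)+g_{\mu_j(t)}(y)\}\nu(y)$. The two normalizing constants are equal and lie within $\varepsilon_0$ of 1.

For small $\varepsilon_0$, we have $\nu/L\le f_j\le L\nu$, and each $\mu_j$ satisfies the Hölder condition. By (13), $f_j$ belongs to $\mathscr P_r$ and has mean function $\mu_j$. Also, $|\mu_1(x)-\mu_0(x)|=\Delta$.

One bump is a translate of the other, so $f_0$ and $f_1$ have the same $Y$-marginal. The incomplete cases thus contribute nothing to the squared Hellinger distance for one observation, which is

$$\iint\pi\,(f_0^{1/2}-f_1^{1/2})^2\le Ch\sup_{m'}\int\pi g_{m'}^2\,d\nu\le C\varepsilon_0^2/n .$$

For small $\varepsilon_0$, the laws of the two samples are within $1/2$ in total variation. Every test between them then has an error probability of at least $1/4$, which proves the lemma. $\square$

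### B. Proof of Theorem 2

Constants may now depend on $\Gamma$, and $n$ is large.

*The cells.* If $nh_n\int\pi\,d\nu\le1$, then $D_{nh_n}$ is the $L^1(\nu)$ norm, so that $\omega_r(nh_n)\ge c$. This contradicts $h_n\le(\log n)^{-4}$. Hence $n\int\pi\,d\nu\ge\log^4n$.

We can therefore cut the line into at most $n$ intervals, each having between $\lambda/16$ and $\lambda/8$ expected complete cases in the first group. By Chernoff's bound, all these counts are within a factor of 2 of their means, except with probability $2ne^{-c\lambda}$. Condition on a first group for which this holds.

Each $C_j$ then contains at least 2 of the intervals and is covered by at most 66. Since $f_Y\asymp\nu$,

$$\int_{C_j}\pi\,d\nu\asymp\lambda/n.\tag{14}$$

Let $\eta_j$ be the oscillation of $\log(\pi+1/n)$ on $C_j$, so that $\sum\eta_j\le\Gamma\log n$. Let $B$ be the union of the cells with $\eta_j>1$. Then

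$$\int_B(\pi+\widetilde\pi)\,d\nu\le Cn^{-1}\log^3n.\tag{15}$$

On any other cell, (14) gives $\sup\pi\ge c\lambda/n$, and hence $\pi\ge1/n$ throughout the cell. The oscillation of $\log\pi$ there is at most $2\eta_j$. Writing $\pi_j=\operatorname{pr}(\delta=1\mid Y\in C_j)$, we have on such a cell

$$\pi\asymp\pi_j\asymp\widetilde\pi,\qquad|\pi/\pi_j-1|\le C\eta_j.\tag{16}$$

*The bandwidth.* By (15) and (16), the sets $\mathscr G_{nh_n}$ for $\pi$ and $\widetilde\pi$ lie within constant multiples of each other. The two norms (1) are therefore equivalent at $N=nh_n$.

Let $h$ and $\widetilde\omega_r$ be computed from $\widetilde\pi$. If $h\ge h_n$, then $h^s\le\widetilde\omega_r(nh_n)\le Ch_n^s$. If $h<h_n$, then $h^s\ge\widetilde\omega_r(nh_n)\ge ch_n^s$. Thus $h\asymp h_n$. By (2), $h^s\asymp\omega_r(nh)$, and (10) holds when $r=2$.

It remains to prove the bound $\widehat S(F)-S(F)=O_p(k)$ of Lemma 1 for the weights (7).

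*The weights.* Given the $n_j$, the $d_j$ are independent binomial variables. Let $w_j$ be the value of $w$ on $C_j$. Direct summation, together with $(d+1)^{-2}\le2/\{(d+1)(d+2)\}$, gives

$$E(\pi_jw_j\mid n_j)=1-(1-\pi_j)^{n_j+1},\qquad E(\pi_j^2w_j^2\mid n_j)\le2.\tag{17}$$

Also, $E(1-\pi_j)^{n_j}\le e^{-c\lambda}$ by (14). With $T$ as in Lemma 1, split the responses into $B$, $T\setminus B$ and $G=(T\cup B)^c$.

By (15), the probability that some complete case has $|u_i|\le1$ and $Y_i\in B$ is at most $Ch\log^3n$, which tends to zero. Furthermore $1_B\in\mathscr G_N$, so $|S(F1_B)|\le Ck$.

By (8), (16) and (17), $E|\widehat S(F1_{T\setminus B})|+|S(F1_{T\setminus B})|\le Ck$.

Given the weights, the variance of $\widehat S(F1_G)$ is at most $CN^{-1}\int_G\bar F^2\pi w^2d\nu$. This has expectation at most $Ck^2$. The conditional bias is $\int_G\zeta(\pi w-1)\,d\nu$, where $\zeta(y)$ does not depend on the weights and $|\zeta|\le2L\bar F$. On $C_j$, write

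$$\pi w-1=(\pi/\pi_j-1)+(\pi/\pi_j)(\pi_jw_j-1).$$

By the Cauchy–Schwarz inequality, the first term contributes at most

$$C\Big(\int_G\frac{\bar F^2}\pi\,d\nu\Big)^{1/2}\Big(\sum_{\eta_j\le1}\eta_j^2\frac\lambda n\Big)^{1/2}\le Ck(h\log^3n)^{1/2}.$$

The second contributes $\sum_j\zeta_j(\pi_jw_j-1)$, where $\zeta_j=\int_{C_j\cap G}\zeta\pi\pi_j^{-1}d\nu$. The same inequality, with (8) and (14), gives $\sum\zeta_j^2\le Ck^2h\lambda$. By conditional independence and (17), the second moment of this contribution is at most

$$\Big\{2+\sum_jE(1-\pi_j)^{n_j}\Big\}\sum_j\zeta_j^2\le Ck^2h\lambda .$$

Both contributions are $o_p(k)$. Lemma 3 and the upper bound in part A now apply unchanged. The lower bound is contained in Theorem 1. $\square$

### C. Proofs for Sections 4 and 5

Constants may now depend on $\pi$. Let $\epsilon_N(\kappa)$ equal $N^{-1/2}$, $(\log N/N)^{1/2}$ or $N^{-1/\kappa}$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. The bandwidth $h=R_n(\kappa)^{1/s}$ satisfies $h^s\asymp\epsilon_{nh}(\kappa)$.

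The definition of the quotients gives $\kappa_r\ge\kappa_1/r$ and $\kappa_r\ge\kappa_{r-1}/2$. Hence, for $r\ge2$,

$$\epsilon_N(\kappa_1)^r+\epsilon_N(\kappa_{r-1})^2\le C\epsilon_N(\kappa_r).\tag{18}$$

**LEMMA 5.** *Assume* (C4). *Let $1\le l\le r$ and $\deg\psi\le r$, and let $\psi^{[l]}$ be the remainder of $\psi$ on division by $A_l$. For large $N$,*

$$D_N\{(1+|y|)^{r-l+1}A_{l-1}\}\le C\epsilon_N(\kappa_l),\qquad D_N(\psi)\ge c\|\psi^{[l]}\|\epsilon_N(\kappa_l).$$

*In particular, $\omega_1\asymp\epsilon_N(\kappa_1)$.*

**Proof.** For any set $T$, the Cauchy–Schwarz inequality gives

$$D_N(F)\le\int_T|F|\,d\nu+\Big(N^{-1}\int_{T^c}F^2\pi^{-1}d\nu\Big)^{1/2}.$$

Let $T$ be the union of the intervals $|y-y_j|\le t_j=N^{-1/(\gamma_j+1)}$. Suppose that $A_{l-1}$ vanishes to order $i$ at $y_j$. A neighborhood of $y_j$ then contributes at most a constant times

$$t_j^{i+1}+\Big(N^{-1}\int_{t_j}^1v^{2i-\gamma_j}dv\Big)^{1/2}\le C\epsilon_N\Big(\frac{\gamma_j+1}{i+1}\Big).$$

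This quotient is not among the first $l-1$, so it is at most $\kappa_l$. The rest of $I$ contributes $O(N^{-1/2})$. This proves the first bound.

For the second, fix $j$ and $i\le r$, and put $\kappa=(\gamma_j+1)/(i+1)$. For $d$ at most a small constant $d_0$, let $I_d\subset I$ consist of the points on one side of $y_j$ at distances between $d$ and $2d$. Equivalence of norms on polynomials gives

$$\int_{I_d}|\psi|\,d\nu\ge c|\psi^{(i)}(y_j)|d^{i+1},\qquad\text{while}\qquad\int_{I_d}\pi\,d\nu\le Cd^{\gamma_j+1}.$$

Let $g$ have the sign of $\psi$ and vanish except as follows.

- If $\kappa<2$, take $|g|=N^{-1/2}$ on $I_{d_0}$.
- If $\kappa>2$, take $|g|=c$ on $I_{t_j}$.
- If $\kappa=2$, take $|g|=c(N\log N)^{-1/2}d^{-i-1}$ on $I_d$, for each dyadic $d\in[t_j,d_0]$.

In each case $g\in\mathscr G_N$, and so $D_N(\psi)\ge c|\psi^{(i)}(y_j)|\epsilon_N(\kappa)$.

Finally, $\psi^{[l]}$ is the Hermite interpolant of $\psi$ at $z_1,\dots,z_l$. It is therefore a fixed linear function of derivatives $\psi^{(i)}(y_j)$ for which $\kappa\ge\kappa_l$. $\square$

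**Proof of Theorem 3.** For (a), take $h=R_n(\kappa_r)^{1/s}$. After the first step, make $r-1$ further steps with

$$\psi_m=\{M_{A_{r-1}}(m)A_r-M_{A_r}(m)A_{r-1}\}/W(m)\in\Psi_r(m).$$

Here $\Lambda\le C$, and $\bar\omega\le Ch^s$ by Lemma 5. By Lemma 3 and induction, the error after $k$ steps is $O_p(h^s+\omega_1^k)$. For $k=r$, this is $O_p(h^s)$ by (18).

For the lower bound, choose $m$ with $M_{A_r}(m)\ne0$. Such an $m$ exists, since otherwise $W\equiv0$. Write $\psi=aA_r+\psi^{[r]}$. If $M_\psi(m')=0$ with $m'$ near $m$, then $|a|\le C\|\psi^{[r]}\|$. Lemma 5 gives

$$\|\psi\|\le CD_N(\psi)/\epsilon_N(\kappa_r).\tag{19}$$

With $\Delta=\eta h^s$, we obtain $|M_\psi(m)|\le C\Delta\|\psi\|\le C\eta D_N(\psi)$. Lemma 4 applies for small $\eta$. The last assertion of (a) holds because the displayed sum counts the quotients that are at least 2.

For (b), take $h=R_n(\kappa_{r-1})^{1/s}$ and $\Delta=\eta h^s$. Put $\theta=M'_{A_r}(m)/M_{A_r}(m)$. Since $W(m)=0$, the functional $\psi\mapsto M'_\psi(m)-\theta M_\psi(m)$ vanishes on both $A_{r-1}$ and $A_r$. Hence

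$$|M'_\psi(m)|\le|\theta M_\psi(m)|+C\|\psi^{[r-1]}\|\le|\theta M_\psi(m)|+Ch^{-s}D_N(\psi).$$

The bound (19) still holds, and with (18) it gives $\Delta^2\|\psi\|\le C\eta^2D_N(\psi)$. Substitution in (11) yields (9) for small $\eta$. $\square$

**Proof of Corollary 1.** The rate for $\mathscr P_1$ follows from Theorem 1 and Lemma 5.

For $r=2$, direct calculation gives $W(m)=q_m(z_1)$. Thus Theorem 3(a) covers the case in which $z_1$ is not critical.

If $q_m(z_1)=0$, then $z_1\ne m$, because $q_m(m)=-V(m)$. Every $\psi\in\Psi_2(m)$ then has the same nonzero value $z_1-m$ at $z_1$. Lemma 5 gives $\omega_2\ge c\epsilon_N(\kappa_1)$. Hence $\omega_2\asymp\omega_1$, and Theorem 1 gives the rate.

Conditions (i) and (ii) list the cases in which the relevant quotient is less than 2. $\square$

**Proof of Theorem 4.** The lower bound follows from Corollary 1. For the upper bound, take $h=R_n(\kappa_2)^{1/s}$. Then $\omega_1\to0$ and $c\omega_1^2\le h^s\le C\omega_1$. For $m\in J$ and $\phi'\in\Phi$,

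$$E\{q_{m,\phi'}(Y)\mid X\}=(\phi-\phi')V\{\mu(X)\}+O[\{\mu(X)-m\}^2].\tag{20}$$

Using one group, carry out the first step at every $t\in[0,1]$. Omit the responses in the set $T$ of Lemma 1 for $\bar F=1+|y|$, and project the result onto $J$ to obtain $\widetilde\mu(t)$. The second moment bound in Lemma 1 and the proof of Lemma 3 give $E\{\widetilde\mu(t)-\mu(t)\}^2\le C\omega_1^2$, uniformly in $t$. Hence $\int(\widetilde\mu-\mu)^2=O_p(\omega_1^2)$.

Below, an *average* is an inverse probability weighted average over a fresh group, and expectations are conditional on the earlier groups. Lemma 1 with bandwidth 1 controls the error of an average, and $D_n\le D_{nh}$.

Let $\widetilde\phi$ be the average of $\{Y-\widetilde\mu(X)\}^2/V\{\widetilde\mu(X)\}$, projected onto $\Phi$. By Lemma 5, $\widetilde\phi-\phi=O_p(\omega_1)$. Put

$$Q(t)=q_{\widetilde\mu(t),\widetilde\phi}(z_1),\qquad\chi(t,y)=1-q_{\widetilde\mu(t),\widetilde\phi}(y)/Q(t).$$

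The function $Q$ has constant sign and is bounded away from zero and infinity. Hence $\tau=E[V\{\mu(X)\}/Q(X)]$ satisfies $|\tau|\ge c$. By (20),

$$1-E\chi(X,Y)=(\phi-\widetilde\phi)\tau+O_p(\omega_1^2).$$

Since $\chi(t,z_1)=0$, we have $|\chi|\le C(1+|y|)|A_1(y)|$. By Lemma 5, its average $\widehat\chi$ has error $O_p(h^s)$. The average $\widehat\tau$ of $V(\widetilde\mu)/Q$ equals $\tau+O_p(\omega_1)$.

Let $\widehat\phi$ be the projection of $\widetilde\phi+(1-\widehat\chi)/\widehat\tau$ onto $\Phi$. Then

$$\widehat\phi-\phi=O_p(h^s+\omega_1^2)=O_p(h^s).$$

Finally, make two steps at $x$ with fresh groups, using in the second

$$\psi_m(y)=y-m-(z_1-m)\,q_{m,\widehat\phi}(y)/q_{m,\widehat\phi}(z_1).$$

These polynomials have bounded coefficients and vanish at $z_1$, so $\bar\omega\le Ch^s$. By (20), equation (12) holds with $\Lambda\le C$ and an additional term $O(|\widehat\phi-\phi|)$. The proof of Lemma 3 then gives the error $O_p(h^s)$. $\square$
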